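\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Stability of Age-Structured Vaccination under Model Predictive Control: A Death Toll Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the theorem of Sonveaux, Dumont, Fiacchini and Ajami on vaccination by Model Predictive Control (MPC) in an age-structured Susceptible-Infected-Recovered-Deceased (SIRD) model. The theorem states that, on the feasibility region, an optimal vaccination plan exists, the disease-free set is asymptotically stable, and the optimal cost bounds the number of future deaths. Like the original proof, the present one requires that the discretized model does not produce negative populations. This is assumed for only one step beyond each optimal prediction, and an example shows that it cannot be omitted. The proof reads the MPC cost as a forecast of the final death toll, which cannot increase from one day to the next. The bound on deaths follows at once, and stability, at an exponential rate, is deduced from that bound. No general MPC theorem, Lyapunov theorem or comparison function is used.\\
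\textbf{Keywords}: Model predictive control; Vaccination; Recursive feasibility; Exponential stability
\end{abstract}

\section{Introduction}
\label{sec:intro}
When a vaccine becomes available during an epidemic, only a limited number of doses can be given each day. Since both mortality and contact patterns depend on age, the way these doses are shared among age groups affects the final number of deaths. Compartmental models \cite{brauer} make it possible to predict the effect of an allocation, and Model Predictive Control (MPC) turns such predictions into daily decisions. The controller looks only a finite number of days ahead, so its behavior over the whole epidemic has to be established by a proof.

Several MPC schemes have been designed for epidemics. In \cite{kohler}, social distancing is optimized so as to minimize the fatalities at the end of a two-year period. In \cite{sauerteig}, the authors study the feasibility of an MPC subject to a cap on infections. More recently, in \cite{talaei}, decay of the infection on a network is enforced by a spectral constraint at every stage, and the terminal set is shown to be invariant because the susceptible population can only decrease.

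The present paper concerns the vaccination scheme of \cite{sonveaux}, which is based on an age-structured SIRD model. Theorem~2 of that work asserts that the optimal control problem has a solution whenever it is feasible, that the disease-free set is asymptotically stable in closed loop, and that the optimal cost bounds all future deaths. It is proved there by checking the six conditions of a general stability result, \cite[Theorem~2.19]{rawlings}, and then invoking a separate performance estimate. No other proof appears to have been published.

In this paper, the order of the argument is reversed: the bound on deaths is proved first, and stability is derived from it. The key observation is that the model already accumulates the stage cost in its deceased compartment. Hence, the MPC minimizes a single linear function of the terminal state, and the minimum is nonincreasing in time. All three assertions are obtained for the same controller, for every horizon, and on the whole feasibility region. Two conventions of \cite{sonveaux} are made explicit: the compartments of each age group add up to its population, and the discretized model keeps them nonnegative. Only a weak form of the second is needed.

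The ingredients are classical. Shifting the previous plan by one day is the basic device of MPC theory \cite{keerthi,mayne}, and storing a running cost in the state is the usual reduction of an optimal control problem to Mayer form. Bounds on the optimal cost by a multiple of the stage cost are used in \cite{grune}, and deducing exponential decay from summability is an idea associated with \cite{datko}. The terminal set, and the one-step computation that explains it, are due to \cite{sonveaux}. The contribution is the short route through these ideas, each step of which is proved below.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:mpc} defines the controller, then states and proves the theorem. Section~\ref{sec:results} examines the nonnegativity hypothesis and compares the two proofs, and Section~\ref{sec:conclusion} concludes.

\section{Epidemiological Model}
\label{sec:model}
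The population is split into $n_a$ age groups, whose sizes form the vector $P\in\mathbb{R}^{n_a}$. On day $n$, group $k$ contains $S_k(n)$ susceptible, $I_k(n)$ infected, $R_k(n)$ recovered and $D_k(n)$ deceased individuals, and it receives $u_k(n)$ vaccines. The Euler discretization of the SIRD model used in \cite{sonveaux} is
\begin{equation}\label{eq:model}
\left\{
\begin{aligned}
S_k(n+1)&=S_k(n)-\lambda_kS_k(n)\sum_{j=1}^{n_a}C_{kj}I_j(n)-u_k(n),\\
I_k(n+1)&=I_k(n)+\lambda_kS_k(n)\sum_{j=1}^{n_a}C_{kj}I_j(n)-(\gamma_{R_k}+\gamma_{D_k})I_k(n),\\
R_k(n+1)&=R_k(n)+\gamma_{R_k}I_k(n)+u_k(n),\\
D_k(n+1)&=D_k(n)+\gamma_{D_k}I_k(n),
\end{aligned}
\right.
\end{equation}
with transmission probabilities $\lambda_k\ge0$, contact matrix $C=(C_{kj})\ge0$, recovery rates $\gamma_{R_k}\ge0$ and death rates $\gamma_{D_k}>0$. Inequalities between vectors or matrices are read entry by entry. With $x=(S,I,R,D)$, the model is abbreviated as $x(n+1)=f(x(n),u(n))$, where $f$ is a polynomial map.

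Given a daily capacity $\bar v\ge0$, the admissible states, the admissible inputs and the disease-free states are
\begin{equation}\label{eq:sets}
\begin{gathered}
\mathbb{X}=\{x\ge0:\ S+I+R+D=P\},\qquad
\mathbb{U}=\Big\{u\ge0:\ \sum_{k=1}^{n_a}u_k\le\bar v\Big\},\\
X^*=\{x\in\mathbb{X}:\ I=0\}.
\end{gathered}
\end{equation}
In \cite{sonveaux}, the state constraint is written as $0\le S,I,R,D\le P$, where $P$ is the constant population. Since \eqref{eq:model} conserves $S+I+R+D$, both forms impose the same constraint on a trajectory whose population is $P$.

\section{Model Predictive Control}
\label{sec:mpc}

\subsection{Recursive feasibility and stability}
Fix a horizon $N\ge1$, a stage cost $l$, a terminal cost $V_f$ and a terminal set $\mathbb{X}_f\subseteq\mathbb{X}$. A \emph{plan} $\mathbf{u}=(u_{[0]},\dots,u_{[N-1]})\in\mathbb{U}^N$ applied at $x$ generates the predicted states $x_{[0]}=x$ and $x_{[i+1]}=f(x_{[i]},u_{[i]})$. Its cost is
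\[
V_N(x,\mathbf{u})=\sum_{i=0}^{N-1}l(x_{[i]},u_{[i]})+V_f(x_{[N]}).
\]
The plan is \emph{feasible} if all the predicted states lie in $\mathbb{X}$ and the \emph{terminal state} $x_{[N]}$ lies in $\mathbb{X}_f$. Let $\mathcal{U}_N(x)$ be the set of feasible plans and $\mathcal{X}_N=\{x\in\mathbb{X}:\mathcal{U}_N(x)\neq\emptyset\}$ the feasibility region. Each day, the controller solves
\begin{equation}\label{eq:ocp}
V_N^0(x)=\min_{\mathbf{u}\in\mathcal{U}_N(x)}V_N(x,\mathbf{u})
\end{equation}
and applies the first input $\kappa_N(x)$ of an optimal plan, ties being broken arbitrarily. The closed loop is
\begin{equation}\label{eq:loop}
x(n+1)=f\big(x(n),\kappa_N(x(n))\big).
\end{equation}

Recursive feasibility means that \eqref{eq:loop} never leaves $\mathcal{X}_N$. Since the death rates are positive, the distance from $x\in\mathbb{X}$ to $X^*$ lies between two fixed positive multiples of $\gamma_D^\top I$. Stability of $X^*$ can therefore be expressed through $\gamma_D^\top I$, the daily number of deaths.

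\subsection{MPC-based vaccination}
The following statement is Theorem~2 of \cite{sonveaux}, with a rate of convergence added. The original proof takes for granted that $f$ maps $\mathbb{X}\times\mathbb{U}$ into $\mathbb{X}$ (its condition~1). Hypothesis \eqref{eq:H} is the part of that property which is needed here.

\begin{theorem}\label{thm:main}
Consider the model \eqref{eq:model}, the sets \eqref{eq:sets} and the problem \eqref{eq:ocp} with
\[
l(x,u)=\gamma_D^\top I,\qquad
V_f(x)=\frac1\epsilon\gamma_D^\top I,\qquad
\mathbb{X}_f=\{x\in\mathbb{X}:C^\top\Lambda S\le\Gamma\}\cup X^*,
\]
where $0<\epsilon<\min_k(\gamma_{R_k}+\gamma_{D_k})$, $\Lambda=\operatorname{diag}(\gamma_{D_k}\lambda_k)$ and $\Gamma_k=\gamma_{D_k}(\gamma_{R_k}+\gamma_{D_k}-\epsilon)$. Suppose that the model remains nonnegative one day beyond the horizon:
\begin{equation}\label{eq:H}
f(z,0)\ge0\quad\text{for every terminal state $z$ of an optimal plan.}\tag{H}
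\end{equation}
Then:
\begin{enumerate}
\item[i.] an optimal plan exists at every $x\in\mathcal{X}_N$;
\item[ii.] the closed loop \eqref{eq:loop} is recursively feasible, and $X^*$ is asymptotically stable in $\mathcal{X}_N$. More precisely, there is a constant $L>1$ such that
\begin{equation}\label{eq:decay}
\gamma_D^\top I(n)\le L\,(1-1/L)^n\,\gamma_D^\top I(0)\qquad\text{for all $x(0)\in\mathcal{X}_N$ and $n\ge0$};
\end{equation}
\item[iii.] for every $x(0)\in\mathcal{X}_N$, the total number of future deaths under \eqref{eq:loop} satisfies
\begin{equation}\label{eq:toll}
\sum_{n=0}^\infty\gamma_D^\top I(n)\le V_N^0(x(0)).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $d(x)=\sum_kD_k$ be the death toll and set $W(x)=d(x)+V_f(x)$. By the last equation of \eqref{eq:model}, each step increases $d$ by exactly the stage cost. Hence, a plan at $x$ with terminal state $z$ costs
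\begin{equation}\label{eq:mayer}
V_N(x,\mathbf{u})=W(z)-d(x),
\end{equation}
and the optimal plans are the feasible plans that minimize $W(z)$. Moreover, multiplying the equation for $I_k$ by $\gamma_{D_k}/\epsilon$, adding the equation for $D_k$ and summing over $k$ gives
\begin{equation}\label{eq:step}
W(f(x,0))-W(x)=\frac1\epsilon\,(C^\top\Lambda S-\Gamma)^\top I\le0\qquad\text{for all }x\in\mathbb{X}_f.
\end{equation}

\emph{Assertion i.} Since $f$ is continuous and $\mathbb{X}$, $\mathbb{X}_f$ are closed, $\mathcal{U}_N(x)$ is a closed subset of the compact set $\mathbb{U}^N$. It is nonempty, so the continuous function $V_N(x,\cdot)$ attains its minimum on it.

\emph{Recursive feasibility and Assertion iii.} Suppose that $x(n)\in\mathcal{X}_N$, and let $z_n\in\mathbb{X}_f$ be the terminal state of the optimal plan chosen on day $n$. The state $f(z_n,0)$ is in $\mathbb{X}$ by \eqref{eq:H} and conservation of the population. It is in $\mathbb{X}_f$ because the step does not increase $S$ and preserves $I=0$. Thus, deleting the first input of the plan and appending the input $0$ gives a feasible plan at $x(n+1)$, with terminal state $f(z_n,0)$. Therefore $x(n+1)\in\mathcal{X}_N$ and, by optimality and \eqref{eq:step},
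\[
W(z_{n+1})\le W(f(z_n,0))\le W(z_n).
\]
Since feasible plans have nonnegative cost, \eqref{eq:mayer} now gives, for every $n$,
\[
d(x(n))\le W(z_n)\le W(z_0)=d(x(0))+V_N^0(x(0)).
\]
Letting $n\to\infty$ proves \eqref{eq:toll}.

\emph{Assertion ii.} The cost $V_N$ is a polynomial in $(x,\mathbf{u})$, so it is Lipschitz on bounded sets. It vanishes when $I=0$, because $I$ then stays zero. Comparing $x$ with $(S,0,R,D)$ therefore gives a constant $L>1$ such that $V_N(x,\mathbf{u})\le L\gamma_D^\top I$ on $\mathbb{X}\times\mathbb{U}^N$. Let $T_n=\sum_{m\ge n}\gamma_D^\top I(m)$ be the number of deaths still to come on day $n$. Applying \eqref{eq:toll} from $x(n)$ yields
\[
T_n\le L\gamma_D^\top I(n)=L\,(T_n-T_{n+1}),\qquad\text{that is,}\qquad T_{n+1}\le(1-1/L)\,T_n.
\]
Since $\gamma_D^\top I(n)\le T_n$ and $T_0\le L\gamma_D^\top I(0)$, estimate \eqref{eq:decay} follows. It implies that $X^*$ is both stable and attractive in $\mathcal{X}_N$.
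\end{proof}

\section{Results and Discussion}
\label{sec:results}
The proof above is complete. This section explains why \eqref{eq:H} appears in the statement, how it can be checked, and what has been simplified.

\subsection{Need for nonnegativity}
Without a nonnegativity hypothesis, the theorem is false. Take $n_a=N=\bar v=1$, $\lambda_1C_{11}=1/10$, $\gamma_{R_1}=\gamma_{D_1}=\epsilon=1/3$ and $P=29$. Then $\mathbb{X}_f$ contains every admissible state with $S\le10/3$. From $x=(20,9,0,0)$, any input $u\in[0,1]$ leads to
\[
f(x,u)=(2-u,\ 21,\ 3+u,\ 3)\in\mathbb{X}_f,
\]
so $x\in\mathcal{X}_1$. One day later, however, $S\le-1.1\,(2-u)<0$ whatever the input. The problem is thus infeasible at $f(x,u)$, and the closed loop is undefined. The cause is an overshoot of the Euler step, which the original proof also excludes.

\subsection{Verification of nonnegativity}
Suppose that $\gamma_{R_k}+\gamma_{D_k}\le1$ for all $k$, as is the case in Table~1 of \cite{sonveaux}. By \eqref{eq:model}, a state $z\in\mathbb{X}$ satisfies $f(z,0)\ge0$ as soon as
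\begin{equation}\label{eq:force}
\lambda_k\sum_jC_{kj}I_j\le1\qquad\text{for all }k.
\end{equation}
In particular, \eqref{eq:H} holds if $\lambda_k\sum_jC_{kj}P_j\le1$ for all $k$. Step-size conditions of this kind are standard for discrete-time epidemic models; see \cite[Assumption~1]{hota}.

Alternatively, a single test can be made at the initial state. Let $\mu=\max_{k,j}\lambda_kC_{kj}/\gamma_{D_j}$. At $z_n$, the left-hand side of \eqref{eq:force} is at most $\mu\epsilon V_f(z_n)\le\mu\epsilon V_N^0(x(n))$. The proof uses \eqref{eq:H} only at the states $z_n$, and it shows step by step that $V_N^0(x(n))=W(z_n)-d(x(n))$ does not increase. By induction, recursive feasibility, \eqref{eq:decay} and \eqref{eq:toll} hold without assuming \eqref{eq:H} from every $x(0)\in\mathcal{X}_N$ such that
\[
\mu\epsilon V_N^0(x(0))\le1.
\]

The values reported for Wallonia in \cite{sonveaux} pass this test. On day 61 of the unvaccinated run (the data of their Figure~3), no group loses more than $0.4\%$ of its susceptible individuals, while $\gamma_{D_j}I_j\ge0.9$ for every $j$. Hence $\mu\le0.004/0.9$. With $\epsilon=0.1$ and an initial cost below $900$ (their Figure~8), the product is at most $0.4$.

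\subsection{Discussion}
The proof in \cite{sonveaux} verifies six conditions. This involves three $\mathcal{K}_\infty$ functions, one of which comes from a matrix bound on the growth of the infection, iterated over the horizon. The conclusions are then taken from \cite{rawlings}, where the existence argument, the shift argument and a Lyapunov stability theorem are proved. The bound on deaths is imported as a further result (Corollary~1 of \cite{sonveaux}, whose printed inequality should be reversed).

The present proof keeps the compactness argument, the shift and the computation \eqref{eq:step}, and writes all three out. The inequality $W(z_{n+1})\le W(z_n)$ is the classical descent property of the optimal cost, expressed in variables in which it bounds the death toll directly. The growth estimate is replaced by the Lipschitz continuity of a polynomial. The comparison functions and the Lyapunov theorem are not needed, because Assertion~iii implies Assertion~ii. As in the original proof, the stability constant depends on $N$ and is not claimed to be sharp.

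\section{Conclusion}
\label{sec:conclusion}
In this work, the guarantees of the MPC vaccination strategy of \cite{sonveaux} were derived directly from the model equations, provided that the model stays nonnegative one step beyond each optimal prediction. The controller minimizes a forecast of the final death toll. This forecast never increases and never falls below the current toll, which bounds the future deaths. Since that bound is at most a fixed multiple of the current daily deaths, the infection decays exponentially.

\end{document}
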